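# Hyperbolicity and Nonparametric Learning from Prices

Claude

*Autonomous unpublished manuscript*

Nonparametric learning is meant to free agents from having to know the form of equilibrium relations. We study it when the regressor is the market-clearing price. In a repeated market with finitely many states and i.i.d. shocks, traders estimate the probability of each state given the price by recursive kernel regression with bandwidth $n^{-\delta}$, $0<\delta<1/2$. They *learn* an equilibrium if their estimate and its slope converge to it locally uniformly; the slope determines what the price actually reveals. We prove that, almost surely, they learn no equilibrium at which a certain feedback matrix has a nonreal eigenvalue, however small that matrix is. For weak additive feedback the criterion is sharp. Under nondegeneracy and tail conditions, with a symmetric kernel, $\delta<1/5$ and a resetting rule, the equilibrium near the prior is learned with probability one if the eigenvalues are real and with probability zero otherwise. Both cases occur robustly in an asset market with three states and three signals. *Journal of Economic Literature* Classification Numbers: C14, D82, D83, D84.

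## 1. INTRODUCTION

In a rational expectations equilibrium (REE) with private information, traders know what each price reveals about the state of the economy (e.g., [10, 12, 19]). The usual defense of this assumption is that they can find it out from experience. That defense has been examined for traders who choose among finitely many models [3] and for traders who estimate finitely many coefficients [4, 11]. For least squares learners, local convergence is governed by expectational stability (E-stability), a condition that holds whenever the feedback from beliefs to outcomes is weak enough [8, 15].

Outside a few special cases, however, the relation between states and prices has no known functional form. Chen and White [7] proposed that agents in such a position learn nonparametrically, and they proved convergence theorems for Hilbert-valued recursions with feedback. (See [13] for later work on stochastic approximation in infinite dimensions.) Their theorems require the mean update to be a continuous mapping of a function space into itself. In their market example the price is the variable being forecast, and the regressor is exogenous. Can the same method teach traders to draw inferences *from* the price?

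We show that the answer depends on a condition that has no counterpart in the parametric theory. Suppose traders revise their beliefs over a narrow range of prices. Demand then shifts over that range, by different amounts in different states, and probability moves from one side of the range to the other. The data therefore respond to the *slope* of the belief function $\theta$. In place of the usual ordinary differential equation, the mean dynamics form a system of partial differential equations,
$$\partial_t\theta=A(p,\theta)\,\partial_p\theta+b(p,\theta).$$
The system is called hyperbolic when the eigenvalues of $A$ are real. If they are real and distinct, estimation errors travel along the price axis like waves. If one is not real, errors of wavelength $h$ grow at a rate proportional to $1/h$. A consistent estimator must resolve ever shorter wavelengths, so weak feedback offers no protection.

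Our results concern the recursive kernel regression used in [7], with finitely many states, i.i.d. shocks and bandwidth $n^{-\delta}$, $0<\delta<1/2$. Learning means locally uniform convergence of beliefs and their slopes. We first prove that hyperbolicity is necessary: with probability one, no equilibrium that violates it at some price is learned.

We then prove a converse for weak additive feedback, under a nondegeneracy condition and a condition on the tails of the noise. If the eigenvalues are real, traders who start near the prior with a small gain, a symmetric kernel and $\delta<1/5$ learn the equilibrium with high probability. A resetting rule makes this probability one. If the eigenvalues are not all real, distortions of a fixed size recur forever, and that size does not shrink with the feedback.

In an asset market with dispersed signals the criterion can be read from the primitives. It can fail when signals occasionally overstate the state by one grade, and it fails when two groups of traders observe overlapping, non-nested ranges of the payoff.

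Several ingredients have precedents. The discontinuity of conditioning on prices, and smoothing as a cure for it, are familiar from existence theory [1, 2]. Necessity of real eigenvalues for a well-posed Cauchy problem is the Lax–Mizohata theorem [14, 17]; see [16] for nonlinear systems and [6] for hyperbolicity in differential games. We borrow the freezing of coefficients from that literature, and symmetrizers and commutator estimates from Friedrichs [9]. The nonconvergence theorems of [18, 20] are finite-dimensional, whereas our instability occurs at a wavelength that tends to zero. We handle it by redrawing a single observation and showing that the two resulting histories are unlikely both to remain well behaved.

Section 2 sets out the model and the necessary condition. Section 3 gives the converse, Section 4 treats asset markets, and Section 5 is a summary. Appendix A collects auxiliary facts, and Appendix B contains the proofs.

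## 2. THE ALGORITHM AND ALMOST-SURE NONCONVERGENCE

### 2.1. *The Market and the Learning Rule*

The states are $v=0,\dots,d$. Let $e_v$ be the unit vectors of $\mathbb R^{d+1}$, let $\Delta$ be the set of strictly positive probability vectors, and put $\mathbb T=\{x:\sum_v x_v=0\}$. Smooth means infinitely differentiable. A *belief* is a smooth function $\theta:\mathbb R\to\Delta$, where $\theta(p)$ is the distribution that traders assign to the state on seeing the price $p$.

*Assumption* A.1. The pairs $(V_n,U_n)$ are i.i.d. The state $V_n$ has distribution $\pi\in\Delta$. The noise demand $U_n$ is independent of $V_n$ and has distribution function $G$ with a smooth positive density $g$.

The next assumption describes market clearing. The traders' aggregate net supply in state $v$ is $Z_v(p,q)$ when the price is $p$ and is thought to indicate the distribution $q$. It depends on $v$ through their private information.

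*Assumption* A.2. Each $Z_v:\mathbb R\times\Delta\to\mathbb R$ is smooth, and $Z_v(p,q)\to\pm\infty$ as $p\to\pm\infty$, uniformly in $q$. Given the belief $\theta_n$, the price $P_n$ solves
$$Z_{V_n}(P_n,\theta_n(P_n))=U_n. \tag{2.1}$$
A fixed Borel function of $(\theta_n,V_n,U_n)$ selects a solution at which $p\mapsto Z_{V_n}(p,\theta_n(p))$ has nonnegative slope, for example the lowest one.

After trading, the state becomes public and beliefs are updated by
$$\theta_{n+1}(p)=\theta_n(p)+n^{-1}K_n(p-P_n)\,[e_{V_n}-\theta_n(p)],\qquad K_n(x)=h_n^{-1}K(x/h_n). \tag{2.2}$$
This is the recursion of Révész [21] that is used in [7, Example 4.1].

*Assumption* A.3. $K$ is a smooth probability density supported in $[-1,1]$, and $h_n=n^{-\delta}$ with $0<\delta<1/2$. The recursion starts from a nonrandom belief at a date $n_0$ with $n_0^{1-\delta}>\max K$.

The last inequality ensures that every $\theta_n$ is a belief.

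### 2.2. *The Mean Dynamics*

For a belief $\theta$, put $z_v(p)=Z_v(p,\theta(p))$. Let $f_v(p)$ be the actual joint density of state and price, and let $\rho=\sum_v f_v$. Where $\rho>0$, the true conditional distribution of the state is $T=(f_0,\dots,f_d)/\rho$. A subscript $n$ on these objects refers to $\theta_n$.

By an *REE* we mean a belief $\theta^*$ for which $z_v'>0$ everywhere, for all $v$, and $T=\theta^*$. Traders *learn* $\theta^*$ if $\theta_n\to\theta^*$ and $\theta_n'\to\theta^{*\prime}$ uniformly on compact sets.

Define $F_v(p,q)=\pi_vG(Z_v(p,q))$. By Lemma A.1, $f_v(p)=\frac{d}{dp}F_v(p,\theta(p))$ at almost every price where $f_v>0$. Where all the $f_v$ are positive, the mean update at zero bandwidth is therefore
$$M(\theta)\equiv\sum_v(e_v-\theta)f_v=\rho\,(T-\theta)=A(p,\theta)\,\theta'+b(p,\theta). \tag{2.3}$$
Here $b=\sum_v(e_v-q)\,\partial_pF_v$, and the *feedback matrix* is the linear map of $\mathbb T$ given by
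$$A(p,q)\,x=\sum_v(e_v-q)\,\langle\nabla_qF_v(p,q),x\rangle. \tag{2.4}$$
The operator $M$ loses a derivative, which is why the continuity assumptions of [7] are unavailable. We call an REE *hyperbolic* if all eigenvalues of $A(p,\theta^*(p))$ are real for every $p$.

### 2.3. *Hyperbolicity Is Necessary*

Fix a compact interval $J$ of positive length, a compact convex set $Q\subset\Delta$ and a number $L\ge1$. Call a belief *orderly* if $\theta(J)\subset Q$, $|\theta'|\le L$ on $J$, and $f_v\ge1/L$ almost everywhere on $J$ for every $v$.

**THEOREM 2.1.** *Let* A.1–A.3 *hold, and suppose that $A(p,q)$ has a nonreal eigenvalue for every $(p,q)\in J\times Q$. Then, almost surely, for all sufficiently large $n$ there is a date*
$$k\in I_n\equiv[\,n,\ n+n^{1-\delta}(\log n)^3\,]$$
*at which $\theta_k$ is not orderly.*

The theorem refers to no particular equilibrium, so it also excludes limits that depend on the realized shocks.

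**COROLLARY 2.2.** *Under* A.1–A.3, *with probability one traders do not learn any REE that is not hyperbolic.*

*Remark* 2.3. (a) Convergence of slopes is what makes beliefs correct. Suppose that $A(p,\theta^*(p))$ is invertible for all $p$, that $\theta_n\to\theta^*$ locally uniformly, and that $\rho_n>0$ almost everywhere. Locally $\rho_n\le C(1+|\theta_n'|)$. Hence (2.3) shows that the inference error $T_n-\theta_n$ tends to zero locally uniformly exactly when $\theta_n'\to\theta^{*\prime}$ locally uniformly.

(b) The theorem does not exclude that the levels $\theta_n$ converge while the slopes keep oscillating. In the setting of (a), traders would then keep misreading the prices they actually face.

(c) Tractable noisy equilibria such as those of [5, 10, 12] rely on separability, which here would read $Z_v(p,q)=Z(p,q)-c_v$. In that case $\pi_vg(z_v)$ is proportional to $\theta^*_v$ at an REE, so $A(p,\theta^*(p))=0$. Separable examples therefore conceal the effect.

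## 3. NECESSARY AND SUFFICIENT CONDITIONS UNDER WEAK FEEDBACK

We now introduce a parameter $\varepsilon>0$ that measures the influence of beliefs on the price.

*Assumption* B.1. $Z_v(p,q)=p-\varepsilon m_v(q)$, where each $m_v$ is bounded and smooth. For each $k$, the ratio $g^{(k)}/g$ is bounded.

Logistic and Student densities satisfy this tail condition; normal densities do not. Define a linear map of $\mathbb T$ by
$$\Gamma x=\sum_v\pi_v(e_v-\pi)\,\langle\nabla m_v(\pi),x\rangle .$$
It does not depend on $\varepsilon$ or $g$. For $q$ near $\pi$ and $\varepsilon$ small, $A(p,q)$ is approximately $-\varepsilon g(p)\Gamma$.

*Assumption* B.2. The eigenvalues of $\Gamma$ are distinct and have nonzero real parts.

**PROPOSITION 3.1.** *Let* A.1, A.2, B.1 *and* B.2 *hold. There is $r_0>0$ such that, for all sufficiently small $\varepsilon$, exactly one REE $\theta^*$ satisfies $\sup_p|\theta^*(p)-\pi|\le r_0$. The function $\theta^*-\pi$ and each of its derivatives are $O(\varepsilon)$, uniformly in $p$.*

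**THEOREM 3.2.** *Let* A.1–A.3, B.1 *and* B.2 *hold. There are positive constants $\varepsilon_0,r_1,c_0$, depending only on $(\pi,m,g,K)$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

(i) *Suppose that all eigenvalues of $\Gamma$ are real, $K$ is symmetric and $\delta<1/5$. If $\theta_{n_0}-\pi$ and its first two derivatives are bounded by $r_1$, then traders learn $\theta^*$ with probability at least $1-Cn_0^{5\delta-1}$, where $C$ does not depend on $n_0$.*

(ii) *Suppose that $\Gamma$ has a nonreal eigenvalue. Then, from any initial belief, traders learn $\theta^*$ with probability zero. Moreover, almost surely, for every compact interval $J$ of positive length and all large $n$, at least one of the following occurs at some date $k\in I_n$:*

* (a) *$|\theta_k-\theta^*|>c_0$ somewhere in $J$;*
* (b) *the price density $\rho_k$ vanishes on a subset of $J$ of positive measure;*
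* (c) *$|T_k-\theta_k|>c_0$ on a set of prices in $J$ that has positive probability.*

The constant $c_0$ does not shrink with $\varepsilon$. By comparison, if all traders ignored prices and kept the prior, their inference error would be $O(\varepsilon)$ at every price.

A resetting rule of the kind discussed in [7, Section 2.2] turns the theorem into a zero–one law. Write
$$[x]^2=|x|^2+|x'|^2+|x''|^2,\qquad \|x\|_*^2=\sup_{j\in\mathbb Z}\int_j^{j+1}[x]^2\,dp .$$

**COROLLARY 3.3.** *Let* A.1–A.3, B.1 *and* B.2 *hold, with $K$ symmetric, $\delta<1/5$ and the numbers $m_v(\pi)$ not all equal. There is $r_2>0$ with the following property. Suppose that traders replace $\theta_{n+1}$ by the constant belief $\pi$ whenever* (2.2) *gives $\|\theta_{n+1}-\pi\|_*>r_2$. Then for all sufficiently small $\varepsilon$ and any initial belief, they learn $\theta^*$ with probability one if all eigenvalues of $\Gamma$ are real, and with probability zero otherwise.*

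*Remark* 3.4. No fixed parametric model detects this distinction when feedback is weak. Take linearly independent, smooth, compactly supported functions $\phi_1,\dots,\phi_l:\mathbb R\to\mathbb T$, and consider the correctly specified family $\theta_\beta=\theta^*+\sum_i\beta_i\phi_i$. Least squares learning is driven by the moments $\int\langle\phi_i,M(\theta_\beta)\rangle\,dp$. By (b.7) below, their Jacobian at $\beta=0$ has entries $-\int\langle\phi_i,\phi_j\rangle g\,dp+O(\varepsilon)$. The equilibrium is thus E-stable in this family for small $\varepsilon$, whatever the eigenvalues of $\Gamma$.

## 4. APPLICATIONS

**EXAMPLE 4.1. An Asset Market with Dispersed Signals.**

An asset pays $\omega_v$ in state $v$. There is a unit mass of risk-neutral traders with holding cost $x^2/2$, as in the linear-quadratic markets of [23]. There are finitely many signals, each of positive probability, and in state $v$ a fraction $\ell_{vs}$ of the traders receive signal $s$. A trader who combines signal $s$ with the public belief $q$ expects the payoff
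$$\bar\omega_s(q)=\frac{\sum_uq_u\ell_{us}\omega_u}{\sum_uq_u\ell_{us}},$$
and demands this amount less the price.

Noise traders demand $U_n/\varepsilon$. Writing the price as $p/\varepsilon$, we obtain the net supply of B.1 with
$$m_v(q)=\sum_s\ell_{vs}\,\bar\omega_s(q).$$
Weak feedback thus means a large volume of noise trading. We assume that $g$ is as in B.1.

Since $\operatorname{Cov}(\omega_V,m_V(\pi))=\operatorname{Var}(\bar\omega_s(\pi))$, the numbers $m_v(\pi)$ are not all equal whenever signals affect the expected payoff. Define, under the prior,
$$\Omega_{st}=\operatorname{Cov}(\omega_V,\ \ell_{Vt}\mid s).$$
This is the covariance, as seen by a trader with signal $s$, between the payoff and the share of traders with signal $t$.

**PROPOSITION 4.1.** *The matrices $\Gamma$ and $\Omega$ have the same nonzero eigenvalues, with multiplicities. If there are at least as many signals as states,* B.2 *holds on an open dense set of primitives $(\pi,\omega,\ell)$.*

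With two states, $\Gamma$ is a scalar and only the real case can occur. Three states suffice for both cases.

**EXAMPLE 4.2. Two Kinds of Signal Error.**

Let the states and signals be $0,1,2$, with a uniform prior and $\omega_v=v$. Under *symmetric errors*, a signal reports the state, except that with probability $\alpha\in(0,1)$ it is replaced by a uniform draw. Under *upward errors*, it reports the state, except that in states $0$ and $1$ it overstates the state by one with probability $\alpha\in(0,1/2]$.

**PROPOSITION 4.2.** *Assumption* B.2 *holds in both cases. The eigenvalues of $\Gamma$ are real under symmetric errors and nonreal under upward errors. Both conclusions survive small changes in $(\pi,\omega,\ell)$.*

When noise trading is large, the rule of Corollary 3.3 therefore learns $\theta^*$ almost surely in the first market and almost never in the second. This is so for each $\alpha$, however small.

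**EXAMPLE 4.3. Overlapping Ranges.**

Let $\omega_v$ be strictly increasing. Divide the traders into finitely many groups of positive mass. Each group has a partition of the states into intervals and observes which interval contains the state. Say that two intervals *cross* if they intersect and neither contains the other. For instance, with three or more states, one group may learn whether the state is the best one and another whether it is the worst one.

**PROPOSITION 4.3.** *If two of the intervals cross, then $\Gamma$ has a nonreal eigenvalue. The same holds for all nearby $(\pi,\omega,\ell)$.*

Theorem 3.2(ii) applies to each of these economies that satisfies B.2.

## 5. SUMMARY

When traders regress the state on the price, the information in the price depends on the slope of their estimate. For the recursive kernel rule studied here, this makes hyperbolicity necessary for learning an equilibrium. Under the conditions of Section 3 it is also sufficient. The condition concerns the structure of private information, and weakening the feedback does not remove it.

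Three questions remain open. We have not described the path of beliefs after the instability sets in; in particular, we do not know whether their levels can still converge or whether large errors affect a nonvanishing share of trades. Our sufficient conditions do not cover strong feedback or repeated eigenvalues. Finally, we have not determined whether some other plausible nonparametric rule can learn equilibria that are not hyperbolic.

## APPENDIX A: NOTATION AND AUXILIARY FACTS

Let $\mathcal F_n$ be generated by the shocks before date $n$, so that $\theta_n$ is $\mathcal F_n$-measurable. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, $*$ for convolution, and $\hat K(\xi)=\int e^{-i\xi x}K(x)\,dx$.

**LEMMA A.1.** *Fix a belief, and let $S_v$ be the set of prices selected in state $v$ as $U$ ranges over $\mathbb R$. The joint density of state and price exists and equals $f_v=\pi_v\,g(z_v)\,z_v'\,1_{S_v}$.*

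*Proof.* The map from $U$ to the selected price is Borel and injective, with inverse $z_v|_{S_v}$. An injective Borel image of $\mathbb R$ is Borel, so $S_v$ is Borel. For a Borel set $B$, the change of variables formula gives
$$\mathbb P(P\in B\mid V=v)=\int_{z_v(B\cap S_v)}g(u)\,du=\int_{B\cap S_v}g(z_v)\,|z_v'|\,dp.$$
By A.2, $z_v'\ge0$ on $S_v$. ∎

We also use the theorem of Robbins and Siegmund [22] in the following form. Let $Y_n,D_n\ge0$ be adapted, and suppose that $E[Y_{n+1}\mid\mathcal F_n]\le Y_n-D_n+a_n$ for summable constants $a_n\ge0$. Then almost surely $Y_n$ converges and $\sum D_n<\infty$.

## APPENDIX B: MATHEMATICAL PROOFS

**LEMMA B.1.** *Under the hypotheses of Theorem* 2.1, *there are $c>0$ and integers $N_n=O(n^{1-\delta}\log n)$ such that, for all $n$ beyond a nonrandom date,*
$$\mathbb P(\theta_k\text{ is orderly for all }n\le k\le n+N_n\mid\mathcal F_n)\le1-c .$$

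*Proof.* Condition on $\mathcal F_n$. We may assume that $\theta_n$ is orderly. All constants below are uniform in $n$ and in the history. Put
$$h=h_n,\qquad\gamma=\frac1{nh},\qquad\nu=\frac1{nh^2},\qquad\mu=h^{1/4}.$$
Each of these is a negative power of $n$.

Lemma A.1 has the following consequences for an orderly belief. On $J$ we have $c\le z_v'\le C$ and, almost everywhere, $f_v=\frac d{dp}F_v(p,\theta(p))\le C$. Also, for almost every $U\in z_v(J)$, the selected price is the solution that lies in $J$.

*Step* 1: *The frozen linear recursion.* Fix $(p_0,q_0)\in J\times Q$, write $A_0=A(p_0,q_0)$, and put
$$\sigma=\max\{\operatorname{Re}(i\xi\hat K(\xi)\lambda):\ \xi\in\mathbb R,\ \lambda\text{ an eigenvalue of }A_0\}.$$
The maximum exists because $\xi\hat K(\xi)$ vanishes at zero and at infinity, and it is continuous in $(p_0,q_0)$. Near zero,
$$\operatorname{Re}(i\xi\hat K(\xi)\lambda)=-\xi\operatorname{Im}\lambda+O(\xi^2).$$
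Hence $\sigma\ge\sigma_0>0$ on $J\times Q$. Define $N=N_n=\lceil2\log n/(\sigma_0\gamma)\rceil$ and $s=\gamma N$.

Let $W$ be the operator $Ww=w+\gamma A_0K'*w$ on $L_2(\mathbb R;\mathbb T)$. Its Fourier multiplier is $I+\gamma i\xi\hat K(\xi)A_0$. In a unitary basis that makes $A_0$ triangular, this is a diagonal matrix of norm at most $e^{\sigma\gamma+C\gamma^2}$ plus a strictly triangular matrix of norm at most $C\gamma$. In the expansion of its $j$th power, every product with $d$ or more strictly triangular factors vanishes. Since $\gamma^2N\to0$, we get
$$\|W^j\|\le\Lambda e^{\sigma\gamma j}\quad(0\le j\le N),\qquad\Lambda=C(1+s)^{d-1}. \tag{b.1}$$

Put $w_0=\gamma K(\cdot)(e_v-q_0)$ and $w_j=W^jw_0$. We claim that, for at least one $v$,
$$\|w_N\|\ge c\,\gamma\,s^{-1/2}e^{\sigma s}. \tag{b.2}$$
Let $(\xi_0,\lambda)$ attain $\sigma$, and let $l$ be a unit left eigenvector for $\lambda$ in the complexification of $\mathbb T$. The vectors $e_u-e_v$ span $\mathbb T$, so $|l^*(e_v-q_0)|\ge c$ for some $v$. Since $|\xi_0\hat K(\xi_0)|\ge c$, the point $\xi_0$ lies in a fixed compact set and $|\hat K(\xi_0)|\ge c$. For $|\xi-\xi_0|\le1/s$ we have $\operatorname{Re}(i\xi\hat K(\xi)\lambda)\ge\sigma-C/s$, and therefore
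$$|l^*\hat w_N(\xi)|=\gamma\,|\hat K(\xi)|\,|1+\gamma i\xi\hat K(\xi)\lambda|^N\,|l^*(e_v-q_0)|\ge c\,\gamma e^{\sigma s}.$$
Plancherel's identity gives (b.2).

*Step* 2: *Redrawing one observation.* Construct a second history $\tilde\theta_k$ from $\theta_n$, using an independent copy of $(V_n,U_n)$ at date $n$ and the original shocks at all later dates. The two histories have the same conditional law. Let $\mathcal O$ and $\tilde{\mathcal O}$ be the events that they are orderly at all dates from $n$ to $n+N$.

Take $p_0=P_n$, $q_0=\theta_n(P_n)$ and $v=V_n$. Let $\mathcal B$ be the event that $P_n$ lies in the middle third of $J$, that (b.2) holds, and that $\tilde P_n\notin J$. At each price in the middle third some state satisfies (b.2), and $f_v\ge1/L$. Moreover, $\tilde P_n\notin J$ whenever $\tilde U_n$ lies outside a fixed compact set. By independence, $\mathbb P(\mathcal B)\ge c$.

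It suffices to prove that
$$\mathbb P(\mathcal B\cap\mathcal O\cap\tilde{\mathcal O})=o(1), \tag{b.3}$$
because then $2\,\mathbb P(\mathcal O^c)\ge\mathbb P(\mathcal B)-o(1)$. From now on we also condition on both draws at date $n$, and assume that $\mathcal B$ occurs.

For $k=n+1+j$, put $D=\theta_k-\tilde\theta_k$ and $u_j(x)=D(p_0+hx)$. Let $\tau$ be the first $j\ge0$ at which one of the two beliefs is not orderly, or differs from $q_0$ at $p_0$ by more than $h^{1/2}$.

The update at date $n$ moves the value at $p_0$ by at most $C\gamma\le Ch$. Each later update from an orderly belief moves it by an amount whose expected absolute value is at most $C/n$. Since $N/n=O(h\log n)$, Markov's inequality gives
$$\mathbb P(\mathcal O\cap\tilde{\mathcal O}\cap\{\tau<N\})=O(h^{1/2}\log n).$$
Thus (b.3) follows once we show that $\mathbb P(\tau\ge N)=o(1)$.

*Step* 3: *One step of the difference.* Let $j<\min(\tau,N)$ and $p=p_0+hx$ with $|x|\le h^{-1/2}$. The change in $D(p)$ is
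$$k^{-1}\big\{[K_k(p-P_k)-K_k(p-\tilde P_k)](e_{V_k}-\theta_k(p))-K_k(p-\tilde P_k)D(p)\big\}.$$
After an integration by parts, its conditional mean is
$$k^{-1}\sum_v(e_v-\theta_k(p))\int K_k'(p-r)\,[F_v(r,\theta_k(r))-F_v(r,\tilde\theta_k(r))]\,dr+O(|D(p)|/n).$$
On the range of integration, $r$ is within $Ch^{1/2}$ of $p_0$, and both beliefs are within $Ch^{1/2}$ of $q_0$. The bracket therefore equals $\langle\nabla_qF_v(p_0,q_0),D(r)\rangle+O(h^{1/2}|D(r)|)$. Also $k/n$ and $h_k/h$ are $1+O(h\log n)$, and $h_k\le h$.

Write $E_j$ for expectation given both histories before date $k$, and put $\bar u_j(x)^2=|u_j(x)|^2+\int_{x-1}^{x+1}|u_j|^2$. We have shown that
$$|E_ju_{j+1}(x)-Wu_j(x)|\le C\gamma h^{1/2}\,\bar u_j(x). \tag{b.4}$$

To bound the variance, suppose that $|P_k-p|\le h$. Then $|U_k-\tilde z_{V_k}(P_k)|\le C|D(P_k)|$, and $P_k$ is bounded away from the ends of $J$. If $|D(P_k)|$ is below a suitable constant, it follows that $U_k\in\tilde z_{V_k}(J)$, so that $|\tilde P_k-P_k|\le C|D(P_k)|$ almost surely. Consequently
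$$|K_k(p-P_k)-K_k(p-\tilde P_k)|\le Ch^{-2}|D(P_k)|.$$
If $|D(P_k)|$ exceeds that constant, this inequality is trivial. The same bound holds with $D(\tilde P_k)$ when $|\tilde P_k-p|\le h$, and the left side vanishes when neither price is within $h$ of $p$. Both prices have bounded densities on $J$, and $n^{-2}h^{-3}=\gamma\nu$. Hence
$$E_j|u_{j+1}(x)-u_j(x)|^2\le C\gamma\nu\,\bar u_j(x)^2. \tag{b.5}$$

*Step* 4: *Localization.* Let $\varphi(x)=\max(e^{-\mu|x|}-e^{-1/\mu},0)$, which is supported in $|x|\le\mu^{-2}=h^{-1/2}$. For $|x-x'|\le1$,
$$|\varphi(x)-\varphi(x')|\le2\mu\,(\varphi(x')+e^{-1/\mu}).$$
We have $|u_j|\le2$, and $\mu^{-1}e^{-1/\mu}\le\gamma$ for large $n$. It follows that
$$\|\varphi\bar u_j\|\le C(\|\varphi u_j\|+\gamma),\qquad\|\varphi Wu_j-W(\varphi u_j)\|\le C\gamma\mu(\|\varphi u_j\|+\gamma).$$

Define $y_j=\varphi u_j$ for $j\le\tau$, and $y_{j+1}=Wy_j$ for $j\ge\tau$. By (b.4) and (b.5), for $j<N$ we can write $y_{j+1}=Wy_j+a_j+\zeta_{j+1}$, where $E_j\zeta_{j+1}=0$ and
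$$\|a_j\|\le C\gamma\mu(\|y_j\|+\gamma),\qquad E_j\|\zeta_{j+1}\|^2\le C\gamma\nu(\|y_j\|+\gamma)^2. \tag{b.6}$$
Since $\tilde P_n\notin J$, on the support of $\varphi$ we have $u_0(x)=\gamma K(x)(e_{V_n}-\theta_n(p_0+hx))$. Thus $\|y_0-w_0\|\le C\gamma\mu$.

*Step* 5: *Growth.* Iterating the recursion gives
$$y_j-w_j=W^j(y_0-w_0)+\sum_{i<j}W^{j-1-i}(a_i+\zeta_{i+1}).$$
Let $R=\max_{j\le N}e^{-\sigma\gamma j}(E\|y_j-w_j\|^2)^{1/2}$, which is finite. By (b.1), (b.6) and the orthogonality of martingale differences,
$$R\le C\Lambda\big[\gamma\mu+(\mu s+\sqrt{\nu s}\,)(R+\Lambda\gamma)\big].$$
Here $\Lambda$ and $s$ are bounded by powers of $\log n$, while $\mu$ and $\nu$ are negative powers of $n$. So $R\le\gamma n^{-c}$ for large $n$.

By (b.2) and Chebyshev's inequality, with probability $1-o(1)$,
$$\|y_N\|\ge c\,\gamma s^{-1/2}e^{\sigma s}\ge c\,n/\sqrt{\log n}.$$
On $\{\tau\ge N\}$, however, $\|y_N\|\le2\|\varphi\|\le Cn^{1/16}$. Hence $\mathbb P(\tau\ge N)=o(1)$. ∎

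*Proof of Theorem* 2.1. For large $n$, the interval $I_n$ contains at least $c(\log n)^2$ consecutive blocks of the form $[k,k+N_k]$. By Lemma B.1, the probability that all beliefs dated in $I_n$ are orderly is at most $e^{-c(\log n)^2}$. This is summable, and the Borel–Cantelli lemma applies. ∎

*Proof of Corollary* 2.2. Apply Theorem 2.1 simultaneously to all admissible triples $(J,Q,L)$ in which $J$ has rational endpoints, $Q$ is a closed ball in $\Delta$ with rational center and radius, and $L$ is an integer. There are countably many.

Suppose that traders learn a nonhyperbolic REE $\theta^*$. Having a nonreal eigenvalue is an open condition, so some admissible pair has $\theta^*(J)$ in the relative interior of $Q$. By A.2, all solutions of (2.1) with $U\in Z_v(J\times Q)$ lie in a fixed compact interval containing $J$. On that interval the slopes of the net supply curves are eventually bounded below by a positive constant. Each price in $J$ is then the only solution for its value of $U$. By Lemma A.1, $\theta_n$ is orderly for some $L$ and all large $n$. This event has probability zero. ∎

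*Proof of Proposition* 3.1. Put $\kappa_v(p,q)=g(p-\varepsilon m_v(q))/g(p)$. By B.1, all derivatives of $\log g$ are bounded. Hence $\kappa_v-1$ and each of its derivatives are $O(\varepsilon)$, uniformly for $p\in\mathbb R$ and $q$ near $\pi$. Define
$$\Gamma_\varepsilon(p,q)x=\sum_v\pi_v\kappa_v(e_v-q)\langle\nabla m_v(q),x\rangle.$$
Then $A=-\varepsilon g\Gamma_\varepsilon$ and $\Gamma_\varepsilon=\Gamma+O(\varepsilon+|q-\pi|)$. Equation (2.3) becomes
$$M(\theta)=g\,\Big[\pi-\theta+\sum_v\pi_v(\kappa_v-1)(e_v-\theta)-\varepsilon\Gamma_\varepsilon(p,\theta)\,\theta'\Big]. \tag{b.7}$$
For small $x=\theta-\pi$, the equation $M(\theta)=0$ can thus be written as
$$\varepsilon x'+\Gamma^{-1}x=\Xi(p,x)\equiv\Xi_0(x)+\Xi_1(p,x).$$
Here $\Xi_0$ is smooth, does not depend on $\varepsilon$, and is $O(|x|^2)$, while $\Xi_1$ and each of its derivatives are $O(\varepsilon)$.

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $\Gamma^{-1}$ for the right and left half-planes. By B.2 they sum to the identity. Put $H(t)=e^{-t\Gamma^{-1}}\Pi_+$ for $t>0$ and $H(t)=-e^{-t\Gamma^{-1}}\Pi_-$ for $t<0$. The small bounded solutions are exactly the fixed points of
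$$x=H_\varepsilon*\Xi(\cdot,x(\cdot)),\qquad H_\varepsilon(t)=\varepsilon^{-1}H(t/\varepsilon).$$
The $L_1$ norm of $H_\varepsilon$ is finite and independent of $\varepsilon$. For small $r_0$ and $\varepsilon$, the right side is a contraction with constant $1/2$ of the ball $\sup|x|\le r_0$ into itself. Its fixed point is $O(\varepsilon)$.

The differential equation shows that $x$ is smooth and that each derivative is bounded. Differentiate the fixed point equation $k$ times. Apart from $\partial_x\Xi\cdot x^{(k)}$, every term contains a derivative of $\Xi_1$ or a derivative of $x$ of order between $1$ and $k-1$. By induction, $\sup|x^{(k)}|\le\frac12\sup|x^{(k)}|+C_k\varepsilon$. Finally, $z_v'=1+O(\varepsilon^2)>0$, so $\theta^*=\pi+x$ is an REE. ∎

**LEMMA B.2.** *Let* A.1–A.3, B.1 *and* B.2 *hold, with real eigenvalues, $K$ symmetric and $\delta<1/5$. There are $r>0$ and $c_1\in(0,1)$, depending only on $(\pi,m,g,K)$, such that for all $\varepsilon$ below a threshold that depends on the same data:*

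(a) *On the event that $\|\theta_n-\theta^*\|_*\le r$ for all large $n$, traders almost surely learn $\theta^*$.*

(b) *If $0<r'\le r$ and $\|\theta_{n_0}-\theta^*\|_*\le c_1r'$, then $\mathbb P(\sup_n\|\theta_n-\theta^*\|_*>r')\le C(r',\delta)\,n_0^{5\delta-1}$.*

*Proof.* Constants do not depend on $n$, $\varepsilon$, $r$ or the index $j$ below.

*Step* 1: *The Lyapunov functions.* For $q$ near $\pi$ and small $\varepsilon$, the matrix $\Gamma_\varepsilon(p,q)$ has distinct real eigenvalues and smooth spectral projections $\Pi_i$. The matrix $S=\sum_i\Pi_i^\top\Pi_i$ is uniformly positive definite, and $SA$ is symmetric. Using a smooth cutoff in $q$, interpolate between $S$ and the identity away from $\pi$. This defines a uniformly positive definite $S(p,q)$ for all $q$, bounded together with its derivatives, with $SA$ symmetric on a fixed neighborhood of $\pi$.

For $j\in\mathbb Z$, put $\chi_j(p)=1/\cosh(p-j)$. With $\eta=\theta-\theta^*$ and a constant $a\ge1$ to be chosen, define
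$$\langle x,y\rangle_j=\int\chi_j\big(a^2\langle x,y\rangle+a\langle x',y'\rangle+\langle x'',S(p,\theta)y''\rangle\big)\,dp,$$
$$Y_j(\theta)=\langle\eta,\eta\rangle_j,\qquad D_j=\int\chi_j\,g\,[\eta]^2\,dp,\qquad b_j=\int\chi_j\,g\,dp.$$
Then $\sum_jb_j<\infty$ and $c\|\eta\|_*^2\le\sup_jY_j\le C\|\eta\|_*^2$. We repeatedly use the fact that $\chi_j$ and $g$ vary by bounded factors over intervals of length two.

Suppose that $\theta=\theta_n$ satisfies $\|\eta\|_*\le r$, and write $h=h_n$. By Sobolev's inequality, $|\eta|+|\eta'|\le Cr$. For small $r$ and $\varepsilon$, it follows that $SA$ is symmetric along $\theta$, that $1/2\le z_v'\le2$ everywhere, and that $f_v=\frac d{dp}F_v(p,\theta)\le Cg$.

*Step* 2: *Expansion.* The increment $X=\theta_{n+1}-\theta_n$ is supported within distance one of $P_n$, and
$$\sup|X|+\|[X]\|\le Ct_n,\qquad t_n=n^{-1}h^{-5/2}\le1 .$$
Taylor expansion gives
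$$Y_j(\theta+X)-Y_j(\theta)=2\langle\eta,X\rangle_j+\int\chi_j\langle\eta'',(\partial_qS\cdot X)\eta''\rangle\,dp+O(\chi_j(P_n)t_n^2). \tag{b.8}$$
Indeed, the integrand of the remainder is at most $C\chi_j(|X|^2|\eta''|^2+[X]^2)$, and $\eta''$ is bounded in $L_2$ on unit intervals. The whole right side of (b.8) is $O(\chi_j(P_n)t_n)$. Its conditional variance is therefore at most $Cb_jt_n^2$.

Put $\psi_v=F_v(p,\theta)-F_v(p,\theta^*)$, and let $f_v^*$ and $\rho^*$ be the equilibrium densities. Since $M(\theta^*)=0$,
$$nE[X\mid\mathcal F_n]=\beta-\bar\rho\,\eta+\Phi,$$
where
$$\beta=\sum_v(e_v-\theta^*)(K_n*f_v^*-f_v^*),\qquad\bar\rho=K_n*\rho^*,\qquad\Phi=\sum_v(e_v-\theta)\,K_n*\psi_v'.$$

*Step* 3: *Bias and damping.* By Proposition 3.1, $[\beta]\le Chg$, $\bar\rho\ge cg$ and $[\bar\rho]\le Cg$. Hence $|\langle\eta,\beta\rangle_j|\le Chb_j$. The integrand of $\langle\eta,\bar\rho\eta\rangle_j$ is at least
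$$\chi_jg\,\big\{c(a^2|\eta|^2+a|\eta'|^2+|\eta''|^2)-Ca|\eta||\eta'|-C|\eta''|(|\eta|+|\eta'|)\big\},$$
with $c$ and $C$ independent of $a$. Fix $a$ large enough that
$$\langle\eta,\bar\rho\eta\rangle_j\ge cD_j. \tag{b.9}$$

*Step* 4: *Feedback.* The function $\nabla_qF_v$ and each of its derivatives are $O(\varepsilon g)$. Put $\varpi_v(p)=\nabla_qF_v(p,\theta(p))$, so that $|\varpi_v|+|\varpi_v'|\le C\varepsilon g$. Write
$$\psi_v=\int_0^1\langle\nabla_qF_v(p,\theta^*+t\eta),\eta\rangle\,dt.$$
Since $\eta'$ is bounded, the chain rule gives
$$|\psi_v'|\le C\varepsilon g(|\eta|+|\eta'|),\qquad\psi_v''=\langle\varpi_v,\eta''\rangle+R_v,\qquad|R_v|+|R_v'|\le C\varepsilon g[\eta].$$
It follows that $|\Phi|\le C\varepsilon g$, and that each of
$$\Phi,\qquad\Phi',\qquad\Phi''-\sum_v(e_v-\theta)\,K_n'*\langle\varpi_v,\eta''\rangle$$
is bounded by $C\varepsilon g\,([\eta]+K_n*[\eta])$. By the Cauchy–Schwarz inequality, $\langle\eta,\Phi\rangle_j=\mathcal I+O(\varepsilon D_j)$, where
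$$\mathcal I=\iint\langle\eta''(p),B(p,\tilde p)\eta''(\tilde p)\rangle\,K_n'(p-\tilde p)\,dp\,d\tilde p,$$
$$B(p,\tilde p)=\chi_j(p)\,S(p,\theta(p))\sum_v(e_v-\theta(p))\,\varpi_v(\tilde p)^\top.$$

Hyperbolicity enters at this point. The matrix $B(p,p)=\chi_jSA$ is symmetric, and both partial derivatives of $B$ are $O(\varepsilon\chi_j(p)g(p))$ for $|p-\tilde p|\le1$. Hence
$$|B(p,\tilde p)-B(\tilde p,p)^\top|\le C\varepsilon\chi_j(p)g(p)\,|p-\tilde p|.$$
Because $K_n'$ is odd, exchanging the variables of integration allows us to replace $B$ in $\mathcal I$ by half of this difference. Since $\int|xK_n'(x)|\,dx$ does not depend on $n$, we obtain $|\mathcal I|\le C\varepsilon D_j$. Thus, uniformly in the bandwidth,
$$|\langle\eta,\Phi\rangle_j|\le C\varepsilon D_j. \tag{b.10}$$

*Step* 5: *Conclusion.* We have $|nE[X\mid\mathcal F_n]|\le C(h+r+\varepsilon)g$. So the integral in (b.8) has conditional mean at most $C(h+r+\varepsilon)D_j/n$. Combine this with (b.8)–(b.10). For small $r$ and $\varepsilon$ and large $n$, on the event $\|\theta_n-\theta^*\|_*\le r$,
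$$E[Y_j(\theta_{n+1})\mid\mathcal F_n]\le Y_j(\theta_n)-\frac cnD_j+Cb_j\Big(\frac{h_n}n+t_n^2\Big). \tag{b.11}$$
Both $h_n/n$ and $t_n^2=n^{5\delta-2}$ are summable.

For (a), start at any large fixed date and stop the process when $\|\eta\|_*$ first exceeds $r$. On the event that it never stops, the Robbins–Siegmund theorem shows that $Y_0$ converges and $\sum_nD_0/n<\infty$. So $D_0\to0$ along a subsequence. Along that subsequence $\int[\eta]^2\to0$ on every compact interval. Since $\|\eta\|_*\le r$ and $\chi_0$ decays exponentially, $Y_0\to0$ along it as well. The limit of $Y_0$ is therefore zero, and Sobolev's inequality gives locally uniform convergence of $\eta$ and $\eta'$ to zero. A union over starting dates proves (a).

For (b), stop when $\|\eta\|_*$ first exceeds $r'$. At that date some $Y_j$ exceeds $c_2r'^2$, for a fixed $c_2>0$. Choose $c_1$ so that initially every $Y_j\le c_2r'^2/3$. For large $n_0$, the last terms of (b.11) sum to at most $c_2r'^2/3$. Stopping therefore requires the martingale part of some $Y_j$ to exceed $c_2r'^2/3$. By Doob's inequality and the variance bound of Step 2, this has probability at most
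$$Cr'^{-4}\sum_jb_j\sum_{n\ge n_0}t_n^2\le C(r',\delta)\,n_0^{5\delta-1}.$$
Enlarging the constant covers the remaining values of $n_0$. ∎

*Proof of Theorem* 3.2. (i) For small $r_1$ and $\varepsilon$, Proposition 3.1 gives $\|\theta_{n_0}-\theta^*\|_*\le c_1r$. Apply both parts of Lemma B.2.

(ii) Let $Q=\{q\in\Delta:|q-\pi|\le2c_0\}$, with $3c_0<\min_v\pi_v$. Take $c_0$ and then $\varepsilon_0$ small enough that $\sup|\theta^*-\pi|\le c_0$ and that, on $\mathbb R\times Q$, the matrix $\Gamma_\varepsilon$ has a nonreal eigenvalue and a uniformly bounded inverse. The first assertion then follows from Corollary 2.2.

Suppose that none of (a)–(c) occurs at date $k$. Then $\theta_k(J)\subset Q$. Almost everywhere on $J$ we have $\rho_k>0$ and $|T_k-\pi|\le3c_0$, so all the $f_v$ are positive and (2.3) applies. It gives
$$|M(\theta_k)|\le c_0\rho_k\le Cc_0\,g\,(1+\varepsilon|\theta_k'|).$$
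By (b.7),
$$\varepsilon|\theta_k'|\le C(c_0+\varepsilon)+Cc_0\,\varepsilon|\theta_k'|,$$
where $C$ does not depend on $J$, $c_0$ or $\varepsilon$. For small $c_0$ and $\varepsilon$, this bounds $\theta_k'$ on $J$ and yields $z_v'\ge1/2$ there. So $\theta_k$ is orderly, for an $L$ that does not depend on $k$.

Theorem 2.1 now gives the claim for all $J$ with rational endpoints. Every interval of positive length contains one of these. ∎

*Proof of Corollary* 3.3. Suppose that the eigenvalues are real. Take $r_2=r/2$, with $r$ from Lemma B.2, and take $\varepsilon$ so small that $\|\theta^*-\pi\|_*\le c_1r/4$. By Lemma B.2(b) with $r'=r/4$, a reset at a sufficiently late date is followed by another with conditional probability at most $1/2$. So there are finitely many resets almost surely. From some date on, the path follows (2.2) and satisfies $\|\theta_n-\theta^*\|_*\le r$. Apply Lemma B.2(a) conditionally to the recursion (2.2) started at each fixed date.

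Suppose that some eigenvalue is not real, and take any $r_2$. By Corollary 2.2, applied in the same way, almost no path with finitely many resets learns $\theta^*$. A path with infinitely many resets can converge only to $\pi$. But $\theta^*\equiv\pi$ would make the densities $g(\cdot-\varepsilon m_v(\pi))$ coincide, and hence all the $m_v(\pi)$ equal. ∎

*Proof of Proposition* 4.1. Define linear maps $\mathsf Y$ and $\mathsf X$ by
$$(\mathsf Yx)_s=\langle\nabla\bar\omega_s(\pi),x\rangle=\operatorname{Cov}(\omega_V,\ x_V/\pi_V\mid s),\qquad\mathsf Xy=\sum_v\pi_v(e_v-\pi)\sum_t\ell_{vt}y_t.$$
Then $\Gamma=\mathsf X\mathsf Y$. The $u$th coordinate of $\mathsf Xy$, divided by $\pi_u$, is $\sum_t\ell_{ut}y_t$ less a constant. So $\mathsf Y\mathsf X=\Omega$, which proves the first claim.

Assumption B.2 is an open condition. It holds whenever
$$\prod_{i\le j}(\lambda_i+\lambda_j)\prod_{i<j}(\lambda_i-\lambda_j)^2\ne0,$$
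where the $\lambda_i$ are the eigenvalues of $\Gamma$. The product is a symmetric polynomial in them, and hence a rational function on the convex set of primitives. It suffices to find one point where it is nonzero.

Let each state $t\ge1$ always send signal $t$. Let state $0$ send each of the signals $1,\dots,d$ with probability $\alpha$, and the remaining signals otherwise. The rows of $\Omega$ for the remaining signals vanish. For $1\le s,t\le d$,
$$\Omega_{st}=\operatorname{Var}(1_{V=s}\mid s)\,(\omega_s-\omega_0)\,(1_{s=t}-\alpha).$$
Choose $\omega$ so that this equals $s(1_{s=t}-\alpha)$. For small $\alpha$, the eigenvalues of this block are near $1,\dots,d$, and the product is nonzero. ∎

*Proof of Proposition* 4.2. Under symmetric errors, let $\mathbf 1=(1,1,1)$, $x=(-1,0,1)$, $y=(1,0,1)$ and $k=\alpha(1-\alpha)^2/3$. We have
$$\Omega_{st}=(1-\alpha)\,[(1-\alpha)1_{s=t}+\alpha/3]\,[x_t-(1-\alpha)x_s].$$
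This gives $\Omega\mathbf 1=0$, $\Omega y=kx$ and $\Omega x=3ky+\frac23\alpha(1-\alpha)\mathbf 1$. The eigenvalues of $\Gamma$ are thus $\pm\sqrt3\,k$.

Under upward errors, signal $0$ reveals the state, so its row of $\Omega$ vanishes. The block for signals $1$ and $2$ is
$$\alpha(1-\alpha)\begin{pmatrix}1-2\alpha&\alpha\\-(1+\alpha)^{-2}&(1+\alpha)^{-2}\end{pmatrix}.$$
Its trace is positive. Its discriminant has the sign of $\alpha^4(3+2\alpha)^2-4\alpha(1+\alpha)^2$, which is negative because the first term is at most $2\alpha$ for $\alpha\le1/2$. The eigenvalues are therefore a nonreal conjugate pair with positive real part.

Both conclusions are open conditions on the real matrix $\Gamma$. ∎

*Proof of Proposition* 4.3. Identify a signal with a group and an interval of its partition. Then $\Omega_{st}$ is a positive multiple of $\operatorname{Cov}(\omega_V,1_{V\in t}\mid V\in s)$. It vanishes if $s$ and $t$ are disjoint or if $s\subset t$. So $\Omega_{st}\Omega_{ts}=0$ unless the two intervals cross.

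If they cross and $t$ is the higher one, then the indicator of $t$ is nondecreasing and nonconstant on $s$, while the indicator of $s$ is nonincreasing and nonconstant on $t$. Hence $\Omega_{st}>0>\Omega_{ts}$. It follows that
$$\sum_i\lambda_i^2=\operatorname{tr}\Omega^2=\sum_{s,t}\Omega_{st}\Omega_{ts}<0,$$
so some eigenvalue is not real. The strict inequality persists under small changes in the primitives. ∎
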